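\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}

\title{A short convergence proof for online vector-valued kernel regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a regularized online algorithm that learns a Hilbert space valued function from noisy i.i.d.\ samples. Griebel and Oswald proved that, for a target of smoothness $0<s\le 1$ and noise of finite variance, the error $e^{(m)}$ after $m$ steps satisfies
$$
\E(\|e^{(m)}\|^2)\le C^2(m+1)^{-s/(2+s)},\qquad m=1,2,\ldots,
$$
in the norm of the reproducing kernel Hilbert space, with an explicit constant. We give a proof of about one page. A single application of the Cauchy--Schwarz inequality, with weights taken from the iteration itself, shows that $(m+1)\E(\|e^{(m)}\|^2)$ increases by at most a fixed multiple of $m^{-s/(2+s)}$ in the $m$-th step. Summing these increments gives the theorem, with a smaller constant and for a larger range of step-sizes.
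\end{abstract}

\section{Introduction}\label{sec:intro}
This note is about the convergence rate of online least-squares regression with vector-valued data. The data $(\omega_m,y_m)$, $m=0,1,\ldots$, are drawn independently from a probability measure $\mu$ on $\Omega\times Y$, where $Y$ is a Hilbert space. They are to be fitted by a function of the form $f_v(\omega)=R_\omega^\ast v$, where $v$ belongs to a Hilbert space $V$ and the bounded operators $R_\omega:Y\to V$ are given. These functions make up a reproducing kernel Hilbert space (RKHS) $H$ with kernel $K(\omega,\theta)=R_\omega^\ast R_\theta$. The target is the solution $u\in V$ of
\begin{equation}\label{Min}
J(v):=\E(\|R_\omega^\ast v-y\|_Y^2)\longmapsto\min .
\end{equation}
Given $u^{(0)}\in V$, the algorithm uses each sample once, for a stochastic gradient step followed by a shrinkage,
\begin{equation}\label{Alg}
u^{(m+1)}=\alpha_m\bigl(u^{(m)}+\mu_mR_{\omega_m}(y_m-R_{\omega_m}^\ast u^{(m)})\bigr),\qquad m=0,1,\ldots,
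\end{equation}
where
\begin{equation}\label{Par}
\alpha_m=\frac{m+1}{m+2},\qquad \mu_m=\frac{A}{(m+1)^t},\qquad A>0,\quad \frac12<t<1.
\end{equation}

Griebel and Oswald \cite[Theorem 1]{GO} showed that $\E(\|u-u^{(m)}\|_V^2)=\mathrm{O}(m^{-s/(2+s)})$ if $u$ has smoothness $0<s\le1$ and $t=(1+s)/(2+s)$. Their theorem asks only for a finite second moment of the noise, and for no decay rate of the eigenvalues of the covariance operator. Our purpose is to give a simpler proof of it, explicit constant included.

The idea is as follows. In each eigendirection of the covariance operator, the conditional mean of the new error is a convex combination of the old error and a damped copy of $u$. The corresponding convexity inequality leaves a negative term, which absorbs the part of the sampling variance that depends on the old error. What remains is an inequality that telescopes.

Section~\ref{sec:setting} contains the assumptions and the theorem. Section~\ref{sec:related} compares our argument with earlier ones, and Section~\ref{sec:proof} gives the complete proof. In Section~\ref{sec:remarks}, which the proof does not depend on, we treat general step-sizes, noncompact covariance operators, and the range $1<s\le2$.

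\section{Setting and main result}\label{sec:setting}
We keep the assumptions and the notation of \cite{GO}. Thus $\Omega$ is a compact metric space, $Y$ and $V$ are separable Hilbert spaces,\footnote{We take them to be real. A complex Hilbert space becomes a real one, with the same norm, on passing to the real part of the scalar product.} and $\mu$ is a Borel probability measure on $\Omega\times Y$ with marginal $\rho$ on $\Omega$. The feature map $\{R_\omega\}_{\omega\in\Omega}$ is called measurable if $\omega\mapsto(R_\omega y,v)_V$ is a Borel function for all $y\in Y$ and $v\in V$. We suppose this, together with
\begin{equation}\label{Ass1}
\E(\|y\|_Y^2)<\infty,\qquad \|R_\omega\|^2_{Y\to V}\le\Lambda<\infty,\quad\omega\in\Omega.
\end{equation}
By (\ref{Alg}) and (\ref{Ass1}), every iterate has a finite second moment, so all expectations below exist.

The covariance operator $P_\rho:=\E(R_\omega R_\omega^\ast)$ is selfadjoint on $V$, and
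$$
0\le(P_\rho v,v)_V=\E(\|R_\omega^\ast v\|_Y^2)\le\Lambda\|v\|_V^2,\qquad v\in V.
$$
It is assumed to be injective and compact. Then $v\mapsto f_v$ is one-to-one and $\|f_v\|_H=\|v\|_V$. Moreover, $V$ has an orthonormal basis $\{\psi_k\}$ of eigenvectors of $P_\rho$, with eigenvalues $0<\lambda_k\le\Lambda$. For $s>0$, the smoothness space $V^s_{P_\rho}$ consists of all $v\in V$ with
$$
\|v\|_{V^s_{P_\rho}}^2:=\sum_k\lambda_k^{-s}(v,\psi_k)_V^2<\infty.
$$

The last assumption is that the normal equation of (\ref{Min}) can be solved, that is,
\begin{equation}\label{Ass2}
P_\rho u=\E(R_\omega y)\quad\mbox{for some } u\in V.
\end{equation}
This $u$ is the unique minimizer of $J$. The noise and its variance are defined by
$$
\epsilon_\omega:=y-R_\omega^\ast u,\qquad \sigma_H^2:=\E(\|\epsilon_\omega\|_Y^2)<\infty,
$$
so that (\ref{Ass2}) can be rewritten as
\begin{equation}\label{Orth}
\E(R_\omega\epsilon_\omega)=0.
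\end{equation}

\begin{theorem}\label{theo1}
Let the feature map be measurable, let (\ref{Ass1}) and (\ref{Ass2}) hold, and let $P_\rho$ be injective and compact. Suppose that $u\in V^s_{P_\rho}$ with $0<s\le1$. Apply (\ref{Alg})--(\ref{Par}) to a finite or infinite sequence of i.i.d.\ samples from $\mu$, with any $u^{(0)}\in V$ and with
$$
t=\frac{1+s}{2+s},\qquad 0<A\le\frac1\Lambda .
$$
Then every iterate $u^{(m)}$, $m\ge1$, satisfies
\begin{equation}\label{Est}
\E(\|u-u^{(m)}\|_V^2)\le\frac{\|u-u^{(0)}\|_V^2}{m+1}
+\frac32\Bigl(A^{-s}\|u\|^2_{V^s_{P_\rho}}+A^2\Lambda\sigma_H^2\Bigr)(m+1)^{-s/(2+s)}.
\end{equation}
In particular, for $A=1/(2\Lambda)$,
\begin{equation}\label{EstGO}
\E(\|u-u^{(m)}\|_V^2)=\E(\|f_u-f_{u^{(m)}}\|_H^2)\le C^2(m+1)^{-s/(2+s)},
\end{equation}
where
$$
C^2=2\|u-u^{(0)}\|_V^2+2\|u\|_V^2+8\Lambda^s\|u\|^2_{V^s_{P_\rho}}+\sigma_H^2/\Lambda .
$$
\end{theorem}

The bound (\ref{EstGO}) is \cite[Theorem 1]{GO}. It is contained in (\ref{Est}): for $A=1/(2\Lambda)$ we have $A^{-s}\le2\Lambda^s$, so (\ref{Est}) gives (\ref{EstGO}) even with $C^2$ replaced by the smaller number
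$$
\|u-u^{(0)}\|_V^2+3\Lambda^s\|u\|^2_{V^s_{P_\rho}}+\frac{3\sigma_H^2}{8\Lambda}.
$$
Hence only (\ref{Est}) has to be proved.

\section{Results related to Theorem \ref{theo1}}\label{sec:related}
The closest work is \cite{GO}, which builds on the noiseless analysis in \cite{GO18} and contains the only earlier proof of (\ref{EstGO}) in this generality that we know of. There the squared error is expanded, and the cross term between $u$ and the current error is estimated with the help of an auxiliary element of $V^1_{P_\rho}$. That element is a spectral truncation of $u$, at a level that moves with $m$ and involves two free parameters. The outcome is a nonlinear recursion in which the mean squared error and its square root both occur. It is solved by an induction with an undetermined rate and constant, which are then found from a system of equations for the exponents and a quadratic inequality. In our proof the cross term is never separated out. As a result, the truncation, the nonlinear recursion, the induction hypothesis and the tuning of auxiliary parameters are all unnecessary.

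A second approach compares the iterates with the regularization path, that is, with the minimizers $u_\kappa$ of $J(v)+\kappa\|v\|_V^2$ as $\kappa\to0$. Tarr\`es and Yao \cite[Theorem B]{TY} estimate initial, approximation, drift and sample errors separately. They obtain the exponent $s/(2+s)$ in probability for $0<s\le2$, assuming bounded scalar outputs and a sufficiently large shift of the index in the parameters. Yang and Shi \cite[Theorem 2.4]{YS} obtain this exponent in expectation, and better ones under eigenvalue decay, for kernels $K=kI$ with scalar $k$. They also shift the index, and they assume a fourth moment condition on the features and noise independent of the input. Kassing, Weissmann and D\"oring \cite[Corollary 2.6]{KWD} follow the path by an energy method that applies to general smooth convex objectives; under the present smoothness assumption their exponent is $s/(2s+3)$. For the unregularized scalar algorithm with the number of steps fixed in advance, the exponent $s/(2+s)$ was obtained for all $s>0$ by Ying and Pontil \cite[Theorem 6]{YP}.

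Several of our ingredients are standard. Bounding the second moment of a stochastic gradient by the excess risk plus the noise at the minimizer is a common device, see for example \cite{NSW}. So is the separation of mean and variance in least-squares iterations, see \cite{YP,JL}. Weights that grow linearly and make a recursion telescope are used in \cite{LSB} for strongly convex problems. Finally, (\ref{Alg}) is a stochastic version of Halpern's iteration \cite{Ha} with anchor $0$ (compare \cite{CF}), and convexity of the squared norm with the scalar weights $\alpha_m$ and $1-\alpha_m$ is a familiar tool for such iterations. The step we have not seen elsewhere is (\ref{Key}) below, which uses the operator weights $\alpha_m(I-\mu_mP_\rho)$ and $I-\alpha_m(I-\mu_mP_\rho)$ instead.

\section{Proof of Theorem \ref{theo1}}\label{sec:proof}
From now on we omit the subscript $V$ and write $P=P_\rho$, $\|\cdot\|_s=\|\cdot\|_{V^s_{P_\rho}}$ and $e^{(m)}=u-u^{(m)}$. Consider the $n$-th step, $n\ge1$, and abbreviate
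$$
e=e^{(n-1)},\qquad (\omega,y)=(\omega_{n-1},y_{n-1}),\qquad \tau=\mu_{n-1}=An^{-t}\le1/\Lambda.
$$
Since $\alpha_{n-1}=n/(n+1)$, the update (\ref{Alg}) reads
\begin{equation}\label{Rec}
(n+1)e^{(n)}=n(e-\tau g)+u,\qquad g:=R_\omega(\epsilon_\omega+R_\omega^\ast e).
\end{equation}
Let $\E'$ be the expectation conditional on the earlier samples. These determine $e$ and are independent of $(\omega,y)$. By (\ref{Ass1}) and (\ref{Orth}),
\begin{equation}\label{Mom}
\E'(g)=Pe,\qquad
\E'(\|g\|^2)\le\Lambda\,\E'(\|\epsilon_\omega+R_\omega^\ast e\|_Y^2)=\Lambda\bigl(\sigma_H^2+(Pe,e)\bigr),
\end{equation}
the mixed term being $2(\E(R_\omega\epsilon_\omega),e)=0$. The second moment of (\ref{Rec}) is its squared mean plus its variance, and the variance of $g$ is at most $\E'(\|g\|^2)$. Therefore
\begin{equation}\label{MV}
(n+1)^2\,\E'(\|e^{(n)}\|^2)\le\|n(I-\tau P)e+u\|^2+n^2\tau^2\Lambda\bigl(\sigma_H^2+(Pe,e)\bigr).
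\end{equation}

To the first term on the right we apply, coefficient by coefficient, the Cauchy--Schwarz inequality in the form
$$
(pa+b)^2\le(p+q)\bigl(pa^2+b^2/q\bigr),\qquad p\ge0,\quad q>0.
$$
Take $a=(e,\psi_k)$, $b=(u,\psi_k)$ and
$$
p=n(1-\tau\lambda_k)\ge0,\qquad q=1+n\tau\lambda_k .
$$
Then $p+q=n+1$, and $q\ge(n\tau\lambda_k)^s$ because $0<s\le1$. Summation over $k$ gives
\begin{equation}\label{Key}
\|n(I-\tau P)e+u\|^2\le(n+1)\Bigl(n\|e\|^2-n\tau(Pe,e)+(n\tau)^{-s}\|u\|_s^2\Bigr).
\end{equation}

Insert (\ref{Key}) into (\ref{MV}), divide by $n+1$, and use $n^2/(n+1)\le n$. The coefficient of $(Pe,e)$ is then $-n\tau(1-\tau\Lambda)\le0$, so this term can be dropped. Taking full expectations, we obtain
\begin{equation}\label{Step}
(n+1)\,\E(\|e^{(n)}\|^2)-n\,\E(\|e^{(n-1)}\|^2)\le(n\tau)^{-s}\|u\|_s^2+n\tau^2\Lambda\sigma_H^2 .
\end{equation}
Put $r=s/(2+s)\le1/3$. Our choice of $t$ gives $s(1-t)=2t-1=r$, so the right-hand side equals $Dn^{-r}$ with $D=A^{-s}\|u\|_s^2+A^2\Lambda\sigma_H^2$. Adding (\ref{Step}) for $n=1,\ldots,m$ yields
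$$
(m+1)\,\E(\|e^{(m)}\|^2)\le\|e^{(0)}\|^2+D\int_0^m x^{-r}\,dx\le\|e^{(0)}\|^2+\frac32\,D\,(m+1)^{1-r}.
$$
This is (\ref{Est}), and Theorem~\ref{theo1} is proved. \qed

\section{Further remarks}\label{sec:remarks}
\subsection{Comments on the proof}
Let $T=n(I-\tau P)$ and $Q=I+n\tau P$, so that $T+Q=(n+1)I$. The weights in (\ref{Key}) come from the identity
$$
\E'(e^{(n)})=\frac{T}{n+1}\,e+\frac{Q}{n+1}\,(Q^{-1}u).
$$
Here $Q^{-1}u=u-u_\kappa$ is the error of Tikhonov regularization with $\kappa=1/(n\tau)$. Thus the regularization path is implicitly present. We always measure the distance to the fixed element $u$, however, and so never have to estimate how the path moves.

The form (\ref{Par}) of the step-sizes was used only after (\ref{Step}), and the smoothness of $u$ only when $q$ was bounded from below. If we keep $q$, the proof shows that for any deterministic step-sizes $0<\mu_m\le1/\Lambda$, and without any smoothness assumption,
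\begin{equation}\label{Gen}
\E(\|e^{(m)}\|^2)\le\frac{\|e^{(0)}\|^2}{m+1}+\frac1{m+1}\sum_{n=1}^m\Bigl(\bigl((I+n\mu_{n-1}P)^{-1}u,u\bigr)+n\mu_{n-1}^2\Lambda\sigma_H^2\Bigr).
\end{equation}
Since $P$ is injective, dominated convergence gives $((I+xP)^{-1}u,u)\to0$ as $x\to\infty$. Hence $\E(\|e^{(m)}\|^2)\to0$ whenever $m\mu_m\to\infty$ and $m\mu_m^2\to0$. This covers (\ref{Par}) for all $1/2<t<1$ and $0<A\le1/\Lambda$. If in addition $u\in V^s_{P_\rho}$ with $0<s\le1$, then (\ref{Gen}) gives the exponent $\min(2t-1,s(1-t))$ stated in \cite{GO} for general $t$.

As Griebel and Oswald point out, compactness of $P$ is only a convenience. In our proof it is removed by applying the Cauchy--Schwarz inequality in $V\times V$. For every $w\in V$,
$$
(Te+u,w)^2=\bigl((T^{1/2}e,T^{1/2}w)+(Q^{-1/2}u,Q^{1/2}w)\bigr)^2\le\bigl((Te,e)+(Q^{-1}u,u)\bigr)(n+1)\|w\|^2 .
$$
The choice $w=Te+u$ gives (\ref{Key}) with $(Q^{-1}u,u)$ as the last term in the bracket, and hence (\ref{Gen}). Smoothness now means $u=P^{s/2}v$ with $\|u\|_s=\|v\|$, and the spectral theorem gives $(Q^{-1}u,u)\le(n\tau)^{-s}\|u\|_s^2$. So Theorem~\ref{theo1} remains true for noncompact $P$.

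\subsection{The range $1<s\le2$}
The inequality $1+x\ge x^s$ fails for $s>1$ and large $x$, and the general theorem of \cite{GO} also stops at $s=1$. We show that (\ref{EstGO}) nevertheless holds for all $0<s\le2$, with $t=(1+s)/(2+s)$, $A=1/(2\Lambda)$ and the same formula for $C^2$. To this end we separate mean and variance along the whole trajectory. Put
$$
b^{(m)}=\E(e^{(m)}),\qquad d^{(m)}=e^{(m)}-b^{(m)},\qquad M=\max(\|e^{(0)}\|,\|u\|),\qquad r=\frac{s}{2+s}.
$$

By (\ref{Rec}) and (\ref{Mom}), we have $(n+1)b^{(n)}=n(I-\mu_{n-1}P)b^{(n-1)}+u$. For each $k$ this gives
$$
(m+1)(b^{(m)},\psi_k)=\pi_m(e^{(0)},\psi_k)+S_m(u,\psi_k),
$$
where $0\le\pi_m\le1$, $S_0=0$ and $S_{m+1}=(1-\mu_m\lambda_k)S_m+1$. As $\mu_m$ decreases, induction shows that $0\le S_m\le\min(m,(\mu_m\lambda_k)^{-1})$. It follows that $\|b^{(m)}\|\le M$ and that $S_m^2\le(m+1)^{2-s}(\mu_m\lambda_k)^{-s}$. Consequently,
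\begin{equation}\label{Bias}
\|b^{(m)}\|^2\le\frac{2\|e^{(0)}\|^2}{(m+1)^2}+\frac{2\|u\|_s^2}{((m+1)\mu_m)^{s}}
\le\bigl(\|e^{(0)}\|^2+8\Lambda^s\|u\|_s^2\bigr)(m+1)^{-r},\qquad m\ge1.
\end{equation}

For the variance we use the notation of (\ref{Rec}) and write $b=b^{(n-1)}$, $d=d^{(n-1)}$. Then
$$
(n+1)d^{(n)}=n(I-\tau P)d-n\tau(g-Pe),
$$
and the last term has conditional mean zero. From (\ref{Mom}), the inequality $(I-\tau P)^2\le I-\tau P$ and the identity $\E((Pe,e))=(Pb,b)+\E((Pd,d))$, we get
\begin{align*}
(n+1)^2\E(\|d^{(n)}\|^2)
&\le n^2\E(\|d\|^2)-n^2\tau(1-\tau\Lambda)\E((Pd,d))+n^2\tau^2\Lambda\bigl(\sigma_H^2+(Pb,b)\bigr)\\
&\le n^2\E(\|d^{(n-1)}\|^2)+A^2\Lambda(\sigma_H^2+\Lambda M^2)\,n^{1-r}.
\end{align*}
This telescopes as well. Since $d^{(0)}=0$ and $\sum_{n=1}^m n^{1-r}\le(m+1)^{2-r}$,
$$
\E(\|d^{(m)}\|^2)\le\frac14\bigl(\sigma_H^2/\Lambda+M^2\bigr)(m+1)^{-r}.
$$
Adding (\ref{Bias}) and using $M^2\le\|e^{(0)}\|^2+\|u\|^2$, we arrive at (\ref{EstGO}).

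\begin{thebibliography}{99}
\bibitem{CF} V.~Colao and K.~R.~Foglia, \emph{On the convergence of HalpernSGD}, arXiv:2601.18906, 2026.

\bibitem{GO18} M.~Griebel and P.~Oswald, \emph{Stochastic subspace correction in Hilbert space}, Constr. Approx. \textbf{48} (2018), 501--521; arXiv:1712.02111.

\bibitem{GO} M.~Griebel and P.~Oswald, \emph{Convergence analysis of online algorithms for vector-valued kernel regression}, arXiv:2309.07779, 2023, revised 2025.

\bibitem{Ha} B.~Halpern, \emph{Fixed points of nonexpanding maps}, Bull. Amer. Math. Soc. \textbf{73} (1967), 957--961.

\bibitem{JL} B.~Jin and X.~Lu, \emph{On the regularizing property of stochastic gradient descent}, Inverse Problems \textbf{35} (2019), 015004.

\bibitem{KWD} S.~Kassing, S.~Weissmann, and L.~D\"oring, \emph{Controlling the flow: Stability and convergence for stochastic gradient descent with decaying regularization}, arXiv:2505.11434, 2025.

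\bibitem{LSB} S.~Lacoste-Julien, M.~Schmidt, and F.~Bach, \emph{A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method}, arXiv:1212.2002, 2012.

\bibitem{NSW} D.~Needell, N.~Srebro, and R.~Ward, \emph{Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm}, Math. Program. \textbf{155} (2016), 549--573.

\bibitem{TY} P.~Tarr\`es and Y.~Yao, \emph{Online learning as stochastic approximation of regularization paths: Optimality and almost-sure convergence}, IEEE Trans. Inform. Theory \textbf{60} (2014), 5716--5735; arXiv:1103.5538.

\bibitem{YS} J.-Q.~Yang and L.~Shi, \emph{Learning operators by regularized stochastic gradient descent with operator-valued kernels}, arXiv:2504.18184, 2025.

\bibitem{YP} Y.~Ying and M.~Pontil, \emph{Online gradient descent learning algorithms}, Found. Comput. Math. \textbf{8} (2008), 561--596.
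\end{thebibliography}

\end{document}
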